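# How Far Does a Distribution Shift Travel? Sharp Decay and Learning Rates in Performative Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-agent performative prediction game of Wang, Yau and Wai (2023) with $\mu$-strongly convex losses, a common cooperation strength $\rho>0$ and performative strength $\beta$. Under their sufficient condition for a unique performative stable equilibrium (PSE), we determine two rates, in the worst case over networks of all sizes. One is the rate at which the effect of a local distribution shift decays with distance. The other is the rate at which the best distributed algorithm learns the PSE.

First, on directed agent networks both rates equal the known contraction factor of repeated risk minimization (RRM), so RRM is exactly minimax optimal. Second, for symmetric cooperation weights, the relative effect at distance at least $t$ and the minimax relative error after $t$ rounds both lie in $[q^t,2q^t]$, where
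$$q=\frac{\rho+2\beta}{\mu+\rho+\sqrt{\mu^2+2\rho(\mu-\beta)}}.$$
The upper bound comes from a message-passing variant of RRM with exact local minimization. The lower bound covers randomized algorithms with unlimited messages. Third, if $\beta>0$ and each population reacts only to its own agent, shifts decay strictly faster, yet the learning rate in high dimension remains $q$. Lastly, outside the sufficient condition, a stable game on undirected graphs of bounded degree can amplify a shift exponentially with distance.

## 1. Introduction

In *performative prediction* (Perdomo et al., 2020), a deployed model changes the data on which it will be retrained. Wang et al. (2023) placed many such learners on a multiplex network. In their multi-agent performative prediction (Multi-PP) game, learners pull their models together along an *agent network*, and populations react to models along a *population network*.

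They proved that RRM and a stochastic gradient method converge to the PSE under an explicit condition. They also asked how a perturbation of one population affects the other agents. For mean estimation with linear responses they gave a closed form, and their numerical example showed nearer agents being affected more. Their paper has no perturbation bound for general games and no lower bound on convergence rates.

This leads to two questions. *How far can a local distribution shift travel? How much faster than RRM can any distributed algorithm be?* The questions are linked, because an agent cannot learn its equilibrium model before it hears from the populations that determine it.

Let $\mathrm{Tail}_t$ be the largest possible share of an equilibrium change located at distance at least $t$ from its cause. Let $\mathrm{Err}_t$ be the minimax relative error after $t$ rounds. Both are worst cases over games and networks, defined in Section 3. Write $A$ and $P$ for the weight matrices of the two networks. For strongly convex losses and a common $\rho$, under the condition of Wang et al., we prove the following.

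| Networks | $\mathrm{Tail}_t$ | $\mathrm{Err}_t$ | Equation for the rate |
|---|---|---|---|
| $\Vert A\Vert_2\le a$ | $\bar q^{\,t}$ | $\bar q^{\,t}$ | $\mu+\rho=(\rho a+\beta)/\bar q$ |
| $A=A^\top$ | in $[q^t,2q^t]$ | in $[q^t,2q^t]$ | $\mu+\rho=\frac\rho2(q+q^{-1})+\beta/q$ |
| $A=A^\top$, $P=I$ | in $[q_0^t,2q_0^t]$ | in $[q^t,2q^t]$ | $\mu+\rho=\frac\rho2(q_0+q_0^{-1})+\beta$ |

Our contributions are as follows.

- On directed networks, no algorithm improves the RRM guarantee of Wang et al., even by a constant factor (Theorem 3.4).
- With symmetric weights, the guarantee improves to the rate $q$ and no further (Theorems 3.5 and 3.6). Our algorithm is within a factor 2 of optimal at every horizon and for all admissible parameters.
- Locality and learning can separate. With $P=I$, shifts decay at the rate $q_0$ obtained by substituting $\mu-\beta$ for $\mu$ in the Chebyshev rate. For $\beta>0$, no algorithm learns at that rate in every dimension (Theorem 4.1).
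- Stability alone does not imply decay. In the mean estimation game of Wang et al., RRM can converge while the effect of a shift nearly doubles every two hops (Proposition 4.3).

**Related Works:** Multi-agent performativity was also studied by Narang et al. (2023) and Li et al. (2022). For one learner, Khorsandi et al. (2025) showed that the rate $\beta/\mu$ is tight for RRM. They proved a lower bound of order $(\beta/2\mu)^t$ for methods that retrain on affine combinations of past distributions. Park & Ryu (2022) found the exact complexity of reducing the residual of a black-box contraction. Mahrous & Di Pietro (2026) gave a spectral condition for multi-agent retraining, with a lower bound *above* their threshold. Our lower bounds hold inside the stable region.

Without performativity, Hanzely et al. (2020) and Sadiev et al. (2022) determined the communication complexity of personalized learning up to constant or logarithmic factors, as Scaman et al. (2017) had done for consensus optimization. Their bounds also exploit smoothness and, in the decentralized case, the spectral gap. We leave both unrestricted. Those results concern minimization, whereas the PSE equation need not be the optimality condition of any objective.

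Exponential decay of sensitivity is known for linear systems (Combes & Thomas, 1973; Demko et al., 1984) and for network optimization (Rebeschini & Tatikonda, 2019; Lin et al., 2022). We take from Demko et al. the idea of deducing decay from a local approximation scheme. Our messages resemble those of consensus propagation (Moallemi & Van Roy, 2006) and the primal-dual method of multipliers (Sherson et al., 2019). Their coefficients follow the Chebyshev recursion (Golub & Varga, 1961). The new ingredients are the tuning for performative feedback, the analysis that loses only a factor 2, and the matching examples.

## 2. Problem Setup

There are $n$ agents with models $\theta_i\in\mathbb R^p$, stacked as $\theta$. The agent network $\mathcal G^{\mathtt A}$ has a row-stochastic weight matrix $A$ with zero diagonal. The population network $\mathcal G^{\mathtt P}$ has a weight matrix $P\ge0$. A positive $(i,j)$ entry is an edge from $j$ to $i$. Matrices act blockwise on stacked vectors, vector norms are Euclidean, and expected losses are assumed finite.

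Agent $i$ draws data from $\mathcal D_i(\theta)$ and has the sampled risk
$$\ell_i(\theta_i;Z_i)+\frac\rho2\sum_jA_{ij}\|\theta_i-\theta_j\|^2,\qquad \rho>0 .$$
We use the assumptions of Wang et al. (2023), with a common $\mu>0$.

**Assumption 2.1.** Each $\ell_i(\cdot;Z)$ is differentiable and $\mu$-strongly convex, and $\|\nabla\ell_i(u;Z)-\nabla\ell_i(u';Z')\|\le L_i(\|u-u'\|+\|Z-Z'\|)$.

**Assumption 2.2.** In the Wasserstein-1 distance, $W_1(\mathcal D_i(\theta),\mathcal D_i(\theta'))\le\varepsilon_i\big(\sum_jP_{ij}\|\theta_j-\theta_j'\|^2\big)^{1/2}$.

Put $B_{ij}=L_i^2\varepsilon_i^2P_{ij}$. Fix $\mu,\rho>0$, $\beta\ge0$ and $a\ge1$ with
$$\bar q:=\frac{\beta+\rho a}{\mu+\rho}<1.\tag{1}$$
Let $\mathcal C_a$ be the class of all such games, for all $n$ and $p$, with $\|A\|_2\le a$ and $\max_j\sum_iB_{ij}\le\beta^2$. Let $\mathcal C_{\rm sym}\subset\mathcal C_1$ be the subclass with $A=A^\top$. For this subclass, (1) reads $\beta<\mu$. We write $\tilde\mu=\mu+\rho-\rho a-\beta>0$.

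Define $J_i(u;\theta)=\mathbb E_{Z\sim\mathcal D_i(\theta)}\nabla\ell_i(u;Z)$, and let $J$ be the stacked map. A PSE is a solution of
$$\Phi(\theta):=J(\theta;\theta)+\rho(I-A)\theta=0.\tag{2}$$
Inequality (1) is condition (7) of Wang et al. for these parameters. By their Theorem 3.3, every game in $\mathcal C_a$ has a unique PSE $\theta^{\rm pse}$.

**Distributed algorithms.** All agents know the networks, the class parameters, the starting point $\theta^0$ and a shared random seed. Agent $i$ also knows $\ell_i$. In each round, every agent deploys a model and simultaneously sends arbitrary messages along its outgoing edges in either network. It then receives its messages and observes the entire distribution of its own population under the joint deployment. After round $t$ it outputs $\theta_i^t$.

Deployments, messages and outputs may be any measurable functions of the agent's history. This model includes both RRM and the stochastic gradient method of Wang et al.

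The following example underlies our lower bounds.

**Example 2.3.** Given a matrix $Q$ and a vector $b$, the *linear game* has $p=1$ and $\ell_i=\frac\mu2(\theta_i-Z)^2$, with $\mathcal D_i(\theta)$ the point mass at $(b+Q\theta)_i/\mu$. Then $L_i=\mu$, and (2) becomes
$$\big((\mu+\rho)I-\rho A-Q\big)\theta=b.\tag{3}$$
For the *cycle game*, place the agents on $\mathbb Z_m$, $m\ge3$. Let the nonzero weights be $A_{i,i\pm1}=\frac12$ and $P_{i,i-1}=1$, and set $Q=\beta P$ and $\varepsilon_i=\beta/\mu$. This game lies in $\mathcal C_{\rm sym}$. Cooperation spreads a shift in both directions, while the populations carry it forward.

## 3. Propagation and Learning in the Multi-PP Game

For a set $\mathcal S$ of agents, let $\mathrm{dist}(\mathcal S,i)$ be the length of a shortest directed path from $\mathcal S$ to $i$ in the union of the two networks. Throughout, $t\ge1$.

**Definition 3.1.** Take two games in a class $\mathcal C$ that differ only in the distribution mappings of agents in $\mathcal S$. Let $\Delta\ne0$ be the difference of their PSEs. Then $\mathrm{Tail}_t(\mathcal C)$ is the supremum, over all such pairs and sets, of
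$$\Big(\sum_{i:\ \mathrm{dist}(\mathcal S,i)\ge t}\|\Delta_i\|^2\Big)^{1/2}\Big/\ \|\Delta\| .$$

The denominator is controlled by the size of the shift. If $\theta$ is the unperturbed PSE and $\mathcal D_i'$ are the perturbed mappings, Lemma A.1 gives
$$\|\Delta\|^2\le\tilde\mu^{-2}\sum_{i\in\mathcal S}L_i^2\,W_1(\mathcal D_i(\theta),\mathcal D'_i(\theta))^2 .$$

**Definition 3.2.** $\mathrm{Err}_t(\mathcal C)$ is the infimum of all $\lambda\ge0$ for which some distributed algorithm guarantees
$$\mathbb E\|\theta^t-\theta^{\rm pse}\|^2\le\lambda^2\|\theta^0-\theta^{\rm pse}\|^2$$
for every game in $\mathcal C$ and every $\theta^0$.

**Lemma 3.3.** *For every subclass $\mathcal C$ of $\mathcal C_a$, we have $\mathrm{Tail}_t(\mathcal C)\le\mathrm{Err}_t(\mathcal C)$.*

The proof is in Appendix A. We use the lemma in both directions: a slowly decaying shift obstructs every algorithm, and a fast algorithm forces every shift to decay.

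### 3.1. Directed Agent Networks

**Theorem 3.4.** *Under (1), $\mathrm{Tail}_t(\mathcal C_a)=\mathrm{Err}_t(\mathcal C_a)=\bar q^{\,t}$, and RRM attains this error.*

The proof is in Appendix B. The upper bound is the contraction estimate of Wang et al. The theorem shows that each of its terms, including the dependence on $\|A\|_2$, is unavoidable. The hard games are scalar, linear and noiseless.

### 3.2. Symmetric Agent Networks

Suppose $A=A^\top$ and $\beta<\mu$. Let $q$ be the root in $(0,1)$ of
$$\mu+\rho=\frac\rho2\Big(q+\frac1q\Big)+\frac\beta q.\tag{4}$$
The quadratic $\frac\rho2x^2-(\mu+\rho)x+\frac\rho2+\beta$ is positive at $0$ and negative at $1$. Hence this root exists and is unique, and it is given by the formula in the abstract.

Define $r_1=0$ and $r_{t+1}=1/(q+q^{-1}-r_t)$. These numbers lie in $[0,1)$, as shown in Appendix C.

---
**Algorithm 1: Message-Passing RRM**

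Initialize $w^0_{i\to j}=\theta_i^0$ on each edge of $\mathcal G^{\mathtt A}$. In round $t=1,2,\dots$, each agent $i$ does the following.

1. Deploy $\theta_i^{t-1}$ and send $w^{t-1}_{i\to j}$ to each neighbor $j$.
2. Form $y_i^t=\sum_jA_{ij}w^{t-1}_{j\to i}$.
3. Retrain:
$$\theta_i^t=\arg\min_u\Big\{\mathbb E_{Z\sim\mathcal D_i(\theta^{t-1})}\ell_i(u;Z)+\frac{\rho(1-r_t)}2\|u\|^2-\rho\langle y_i^t,u\rangle\Big\}.$$
4. Set $w^t_{i\to j}=(1-r_tr_{t+1})\theta_i^t-r_{t+1}w^{t-1}_{j\to i}$.
---

Taking $r_t\equiv0$ would give RRM. As in RRM, a round uses one deployment, one exact local minimization and one vector per directed edge. Unlike RRM, the algorithm needs $\mu$ and $\beta$ to set its coefficients.

**Theorem 3.5.** *Let $\beta<\mu$. For every game in $\mathcal C_{\rm sym}$ and every $t$, Algorithm 1 satisfies*
$$\|\theta^t-\theta^{\rm pse}\|\le2q^t\,\|\theta^0-\theta^{\rm pse}\|.$$

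**Theorem 3.6.** *Let $\beta<\mu$. Then*
$$q^t\le\mathrm{Tail}_t(\mathcal C_{\rm sym})\le\mathrm{Err}_t(\mathcal C_{\rm sym})\le2q^t .$$
*No smaller absolute constant can replace 2 in the last inequality: for $\beta=0$ and $t\ge2$, we have $\mathrm{Err}_t(\mathcal C_{\rm sym})\ge2q^t/(1+q^{2t})$.*

The proofs are in Appendices C and D. To interpret the rate, substitute $q=1-h$ in (4). This gives $\frac\rho2h^2+\mu h=\tilde\mu$, so
$$\frac1{1-q}=\frac{\mu+\sqrt{\mu^2+2\rho\tilde\mu}}{2\tilde\mu},\qquad\text{whereas}\qquad\frac1{1-\bar q}=\frac{\mu+\rho}{\tilde\mu}.\tag{5}$$
Symmetry reduces the cost of cooperation from $\rho/\tilde\mu$ to the order of $\sqrt{\rho/\tilde\mu}$. The cost $\mu/\tilde\mu$ of performativity remains. For $\mu=1$, $\beta=0.9$ and $\rho=100$, the two quantities in (5) are about $28$ and $1010$.

The lower bounds $\bar q^{\,t}$ and $q^t$ persist if the algorithm is told $\|\theta^0-\theta^{\rm pse}\|$. In our linear examples, the data $\pm b$ give PSEs $\pm\theta^\star$, equidistant from $\theta^0=0$. A distant agent produces the same output $y$ in both games, and $\frac12(|y-\theta_i^\star|^2+|y+\theta_i^\star|^2)\ge|\theta_i^\star|^2$.

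## 4. Case Studies

We now ask whether more structure helps, and whether (1) can be replaced by stability alone. The proofs are in Appendix E.

### 4.1. Populations That React Only to Their Own Agent

Let $\mathcal C_{\rm loc}\subset\mathcal C_{\rm sym}$ consist of the games with $P=I$, the population structure of Li et al. (2022). Let $q_0\in(0,1)$ solve $\frac\rho2(q_0+q_0^{-1})=\mu+\rho-\beta$. Comparison with (4) shows that $q_0<q$ whenever $\beta>0$.

**Theorem 4.1.** *Let $\beta<\mu$. With the dimension $p$ unrestricted,*
$$q_0^t\le\mathrm{Tail}_t(\mathcal C_{\rm loc})\le2q_0^t,\qquad q^t\le\mathrm{Err}_t(\mathcal C_{\rm loc})\le2q^t .$$

Fix $\mu$ and $\rho$, and let $\beta\uparrow\mu$. A shift now travels a distance of order $\tilde\mu^{-1/2}$, while learning still takes order $\tilde\mu^{-1}$ rounds. In the hard game, each deployment reveals at most one new direction of the model space beyond those already known. These directions play the role of the missing population edges.

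### 4.2. Two Undirected Layers

**Proposition 4.2.** *Let $\beta<\mu$, and let $\mathcal C_{\rm und}\subset\mathcal C_{\rm sym}$ consist of the games in which $P$ and $B$ are symmetric.*

*i) We still have $\mathrm{Tail}_t(\mathcal C_{\rm und})\ge q^t$, even if $P$ is restricted to 0/1 matrices with unit diagonal.*

*ii) Define $\kappa_1>0$ by $\cosh\kappa_1=(\mu+\rho)/(\beta+\rho)$. For every pair of games in $\mathcal C_{\rm und}$ as in Definition 3.1,*
$$\|\Delta_i\|\le\sqrt2\,\exp\!\big(-\kappa_1\,\mathrm{dist}(\mathcal S,i)/\sqrt2\big)\,\|\Delta\|.$$
*No bound of this form, with any constant prefactor, holds with an exponent larger than $\kappa_1$ in place of $\kappa_1/\sqrt2$.*

Near the threshold, a shift on undirected layers can therefore still carry a constant share of its effect to a distance of order $\tilde\mu^{-1}$. However, the share borne by any one agent decays on the shorter scale $\tilde\mu^{-1/2}$.

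### 4.3. Mean Estimation Beyond the Sufficient Condition

In the mean squared error game of Wang et al., $\ell_i=\frac12(\theta_i-Z_i)^2$ and $Z_i$ has mean $m_i+\bar\varepsilon(P\theta)_i$. Their Proposition 4.1 states that RRM converges to the PSE if and only if $W=(\rho A+\bar\varepsilon P)/(1+\rho)$ has spectral radius below one. In that case, raising $m_j$ by one changes the PSE by $\Delta=(1+\rho)^{-1}(I-W)^{-1}e_j$.

One might hope to extend the decay bounds to this weaker condition. That fails even for undirected graphs with the weights $A_{ij}=1/\deg(i)$ used in their experiments.

**Proposition 4.3.** *Let $\mathcal G^{\mathtt A}$ be a disjoint union of undirected stars numbered $0,\dots,K$, each with 25 leaves, and set $A_{ij}=1/\deg(i)$ on edges. Let $\mathcal G^{\mathtt P}$ join one leaf of star $k$ to the center of star $k+1$ by an undirected unit edge, for each $k<K$, and set $P_{ii}=1$. Take $\rho=20$ and $\bar\varepsilon=4/5$. Then, for every $K$:*

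*i) The spectral radius of $W$ is at most $1049/1050$.*

*ii) If the mean at the center of star $0$ is raised, the center of star $k$, at distance $2k$, moves at least $(400/201)^k$ times as far as the perturbed agent.*

The mechanism is the directional amplification of non-normal chains, familiar from the model of Hatano & Nelson (1996). Here the direction comes entirely from degree normalization.

**Conclusions.** Under the sufficient condition of Wang et al., RRM is minimax optimal on directed networks. With symmetric weights the optimal rate is $q$, which is also the worst-case rate of decay of a distribution shift. These statements concern worst-case networks and exact retraining. We have not determined the optimal rate on a prescribed network, the exact prefactor in $[1,2]$ for general parameters, or the sharp exponent in Proposition 4.2(ii).

## A. Auxiliary Lemmas

The first lemma collects standard estimates; compare Lemmas B.1 and B.2 of Wang et al. (2023).

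**Lemma A.1.** *In every game of $\mathcal C_a$:*

*i) Each $J_i(\cdot;\theta)$ is $\mu$-strongly monotone.*

*ii) Replacing a law $\mathcal D$ by $\mathcal D'$ changes $\mathbb E\nabla\ell_i(u;Z)$ by at most $L_iW_1(\mathcal D,\mathcal D')$. Consequently,*
$$\|J_i(u_i;\theta)-J_i(u_i;\theta')\|^2\le\sum_jB_{ij}\|\theta_j-\theta'_j\|^2,\qquad\|J(u;\theta)-J(u;\theta')\|\le\beta\|\theta-\theta'\|.$$

*iii) For every $\theta$, we have $\|\theta-\theta^{\rm pse}\|\le\|\Phi(\theta)\|/\tilde\mu$.*

*Proof.* Part (i) follows by averaging the strong monotonicity inequality for $\nabla\ell_i(\cdot;Z)$. For (ii), integrate the Lipschitz bound in $Z$ against a coupling and take the infimum over couplings. Then apply Assumption 2.2 and sum over $i$. Parts (i) and (ii), together with $\|A\|_2\le a$, show that $\Phi$ is $\tilde\mu$-strongly monotone. This gives (iii). □

**Lemma A.2.** *Run an algorithm, with the same seed and starting point, on two games that differ only in the distribution mappings on $\mathcal S$. If $\mathrm{dist}(\mathcal S,i)\ge t$, then agent $i$ has the same history after round $t$ in both runs.*

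*Proof.* We use induction, the case $t=0$ being trivial. If $\mathrm{dist}(\mathcal S,i)\ge t\ge1$, then $i$ and its incoming neighbors in both networks are at distance at least $t-1$. Their deployments and messages in round $t$ therefore agree in the two runs. Since $i\notin\mathcal S$ and $\mathcal D_i$ depends only on these deployments, the observed distribution agrees too. □

*Proof of Lemma 3.3.* Take an algorithm with guarantee $\lambda$, and a pair of games with PSEs $\theta$ and $\theta+\Delta$. Start both runs at $\theta^0=\theta$. On the first game, the guarantee forces the output to be $\theta$ almost surely. By Lemma A.2, every agent at distance at least $t$ also outputs $\theta_i$ on the second game. The guarantee on that game gives $\sum_{\mathrm{dist}(\mathcal S,i)\ge t}\|\Delta_i\|^2\le\lambda^2\|\Delta\|^2$. □

## B. Proof of Theorem 3.4

**Upper bound.** The RRM iterate solves $J(\theta^t;\theta^{t-1})+\rho\theta^t-\rho A\theta^{t-1}=0$. Subtract (2) and take the inner product with $\theta^t-\theta^{\rm pse}$. Lemma A.1 gives
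$$(\mu+\rho)\|\theta^t-\theta^{\rm pse}\|\le(\beta+\rho a)\|\theta^{t-1}-\theta^{\rm pse}\|.$$
Hence $\mathrm{Err}_t\le\bar q^{\,t}$.

**Lower bound.** Take layers $\mathcal V_0,\dots,\mathcal V_{m-1}$ with $m>t$, of sizes $n_0=N$ and $n_{k+1}=\lfloor a^2n_k\rfloor\ge n_k$. Set $A_{ij}=1/n_{k-1}$ for $i\in\mathcal V_k$ and $j\in\mathcal V_{k-1}$, with layer indices modulo $m$. All other entries are zero.

The nonzero blocks occupy disjoint rows and disjoint columns. Each has norm $\sqrt{n_k/n_{k-1}}\le a$ and column sums $n_k/n_{k-1}\le a^2$. Thus $\|A\|_2\le a$.

Consider the linear game with $P=A$ and $Q=(\beta/a)A$. By Jensen's inequality, Assumption 2.2 holds with $\varepsilon_i=\beta/(a\mu)$. Then $B=(\beta/a)^2A$ has column sums at most $\beta^2$, so the game belongs to $\mathcal C_a$.

Let $\theta_i^\star=(\bar q/a)^k$ on $\mathcal V_k$, and define $b$ by (3). Since $(\mu+\rho)\bar q/a=\rho+\beta/a$, the vector $b$ vanishes outside $\mathcal S=\mathcal V_0$. Compare this game with the game $b=0$, whose PSE is zero. Layer $k$ is at distance $k$ from $\mathcal S$, so
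$$\mathrm{Tail}_t^2\ge\frac{\sum_{k=t}^{m-1}n_k(\bar q/a)^{2k}}{\sum_{k=0}^{m-1}n_k(\bar q/a)^{2k}}.$$
As $N\to\infty$, we have $n_k/N\to a^{2k}$. Letting $m\to\infty$ afterwards gives $\mathrm{Tail}_t\ge\bar q^{\,t}$. Lemma 3.3 completes the proof. □

## C. Proof of Theorem 3.5

Write $q=e^{-\kappa}$, $s_t=\sinh t\kappa$ and $c_t=\cosh t\kappa$. The identities $s_{t\pm1}=s_tc_1\pm c_ts_1$ and the recursion $1/r_{t+1}=2c_1-r_t$ give
$$r_t=\frac{s_{t-1}}{s_t}\in[0,1),\qquad\gamma_t:=c_1-r_t=\frac{s_1c_t}{s_t},\qquad1-r_tr_{t+1}=2r_{t+1}\gamma_t.\tag{6}$$
With $g=\beta/(\rho q)$, equation (4) reads $\mu+\rho=\rho(c_1+g)$.

**Step 1: Error variables.** Define
$$\xi^t=\theta^t-\theta^{\rm pse},\qquad x_t=\|\xi^t\|,\qquad e^t_{i\to j}=w^t_{i\to j}-\big(\theta_i^{\rm pse}-r_{t+1}\theta_j^{\rm pse}\big),$$
$$z_i^t=\sum_jA_{ij}e^{t-1}_{j\to i},\qquad U_t=\sum_{i,j}A_{ij}\|e^t_{i\to j}\|^2 .$$
Since $r_1=0$, we have $U_0=x_0^2$. Since $A$ is symmetric, also $U_t=\sum_{i,j}A_{ij}\|e^t_{j\to i}\|^2$. Jensen's inequality then gives $\|z^t\|^2\le U_{t-1}$.

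The message update and (6) yield
$$e^t_{i\to j}=r_{t+1}\big(2\gamma_t\xi_i^t-e^{t-1}_{j\to i}\big).$$
Take squared norms, multiply by $A_{ij}$ and sum. This gives
$$U_t=r_{t+1}^2\Big[U_{t-1}+4\gamma_t\big(\gamma_tx_t^2-\langle\xi^t,z^t\rangle\big)\Big].\tag{7}$$

Next, $y^t=z^t+(A-r_tI)\theta^{\rm pse}$. Subtracting (2) from the optimality condition of the retraining step gives
$$J(\theta^t;\theta^{t-1})-J(\theta^{\rm pse};\theta^{\rm pse})+\rho(1-r_t)\xi^t=\rho z^t .$$
Take the inner product with $\xi^t$. By Lemma A.1,
$$(\mu+\rho-\rho r_t)x_t^2\le\rho\langle\xi^t,z^t\rangle+\beta x_tx_{t-1}.$$
Dividing by $\rho$ and using (4), we obtain
$$\gamma_tx_t^2-\langle\xi^t,z^t\rangle\le g\,x_t(qx_{t-1}-x_t).\tag{8}$$

**Step 2: An energy inequality.** For $t\ge0$ put
$$u_t=\frac{x_t}{q^t},\qquad V_t=\frac{s_{t+1}^2}{s_1^2}U_t,\qquad k_t=c_tq^t,\qquad\Omega=\frac g{2s_1},\qquad\omega_t=4\Omega s_tc_tq^{2t}.$$
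Insert (8) into (7) and multiply by $s_{t+1}^2/s_1^2$. By (6),
$$V_t\le V_{t-1}+2\omega_tu_t(u_{t-1}-u_t)\le V_{t-1}+\omega_t(u_{t-1}^2-u_t^2).$$
Define $F_t=V_{t-1}+\omega_tu_{t-1}^2$ for $t\ge1$, and $F_0=x_0^2$. Since $\omega_0=0$, we have for all $t\ge0$
$$V_t+\omega_tu_t^2\le F_t.\tag{9}$$

**Step 3: The energy controls the iterate.** Let $t\ge1$ and $x_t>0$. In (8), bound $\langle\xi^t,z^t\rangle$ by $x_t\sqrt{U_{t-1}}$ and multiply by $s_t/(s_1x_t)$. Since $gs_tq^t/s_1=\omega_t/(2k_t)$, we get
$$\Big(k_t+\frac{\omega_t}{2k_t}\Big)u_t\le\sqrt{V_{t-1}}+\frac{\omega_t}{2k_t}u_{t-1}\le\Big(1+\frac{\omega_t}{4k_t^2}\Big)^{1/2}\sqrt{F_t}.$$
The last step is the Cauchy–Schwarz inequality. Squaring gives
$$(\omega_t+d_t)u_t^2\le F_t,\qquad d_t:=\frac{4k_t^4}{4k_t^2+\omega_t}.\tag{10}$$
This also holds when $x_t=0$, and when $t=0$ because $d_0=1$.

**Step 4: Accumulating the losses.** Put $h_t=\tanh t\kappa$, which increases from $0$ towards $1$. Then $k_t=1/(1+h_t)$, $\omega_t=\omega(h_t)$ and $d_t=d(h_t)$, where
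$$\omega(h)=\frac{4\Omega h}{(1+h)^2},\qquad d(h)=\frac1{(1+h)^2(1+\Omega h)}.$$
On $[0,1]$, the function $\omega$ is nondecreasing and $d$ is decreasing. By (9) and (10),
$$F_{t+1}\le F_t+(\omega_{t+1}-\omega_t)u_t^2\le F_t\,\frac{\omega_{t+1}+d_t}{\omega_t+d_t}.$$
Iterating this bound for $F_t/(\omega_t+d_t)$ and applying (10) again,
$$u_t^2\le x_0^2\prod_{j=0}^{t-1}\frac{\omega_{j+1}+d_j}{\omega_{j+1}+d_{j+1}}.\tag{11}$$
The logarithm of the $j$-th factor equals
$$\int_{h_j}^{h_{j+1}}\frac{-d'(h)}{\omega_{j+1}+d(h)}\,\mathrm dh\le\int_{h_j}^{h_{j+1}}\frac{-d'(h)}{\omega(h)+d(h)}\,\mathrm dh .$$
Direct calculation gives
$$-\frac{d'}d=\frac2{1+h}+\frac\Omega{1+\Omega h},\qquad\nu(h):=\frac d{\omega+d}=\frac1{(1+2\Omega h)^2},\qquad\int_0^1\nu=\frac1{1+2\Omega}.$$
Since $0\le\nu\le1$ and $2/(1+h)\ge1$, the logarithm of the product in (11) is at most
$$\int_0^1\Big(\frac2{1+h}+\Omega\Big)\nu\le\log4-\int_0^1(1-\nu)+\Omega\int_0^1\nu=\log4-\frac\Omega{1+2\Omega}.$$
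Therefore $u_t\le2x_0$, which is the claim. □

Neither this proof nor that of Lemma 3.3 uses $A_{ii}=0$. A positive diagonal entry simply adds a message $w_{i\to i}$. We use this fact in Lemma E.1.

## D. Proof of Theorem 3.6

Lemma 3.3 and Theorem 3.5 give $\mathrm{Tail}_t\le\mathrm{Err}_t\le2q^t$.

**Lower bound.** For $r\in(0,1)$ and $m>2t$, define $\varphi_r$ on $\mathbb Z_m$ by $\varphi_r(l)=r^l$ for $0\le l\le m-1$. Put
$$\tau_m(r)^2:=\frac{\sum_{l=t}^{m-1-t}r^{2l}}{\sum_{l=0}^{m-1}r^{2l}}=r^{2t}\,\frac{1-r^{2(m-2t)}}{1-r^{2m}}.$$
Thus $\tau_m(r)\to r^t$ as $m\to\infty$. By (4),
$$(\mu+\rho)\varphi_q(l)-\frac\rho2\big(\varphi_q(l-1)+\varphi_q(l+1)\big)-\beta\varphi_q(l-1)=0\qquad(l\ne0,m-1).\tag{12}$$

In the cycle game, set $\theta^\star=\varphi_q$ and define $b$ by (3). By (12), $b$ is supported on $\mathcal S=\{0,m-1\}$. Agents $t,\dots,m-1-t$ are at distance at least $t$ from $\mathcal S$. Comparison with $b=0$ gives $\mathrm{Tail}_t\ge\tau_m(q)$. Now let $m\to\infty$.

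**The constant 2.** Let $\beta=0$ and $t\ge2$. Use the cycle game with $m=2t$ and $\theta^0=0$. Put $H=(\mu+\rho)I-\rho A$ and $G=H^{-1}$. Both matrices are circulant and positive definite. Draw $b\sim N(0,H)$, so that $\theta^{\rm pse}=Gb\sim N(0,G)$.

By Lemma A.2, the output of agent $i$ does not depend on $b_{i+t}$. The precision matrix of $b$ is $G$, so the variance of $b_{i+t}$ given the other entries is $1/G_{00}$. Hence
$$\mathbb E(\theta_i^t-\theta_i^{\rm pse})^2\ge G_{0t}^2/G_{00},\qquad\mathbb E(\theta_i^{\rm pse})^2=G_{00}.$$
Averaging the guarantee of Definition 3.2 over $b$ gives $\lambda\ge G_{0t}/G_{00}$.

Here $\cosh\kappa=1+\mu/\rho$. Therefore $H$ maps the vector $(\cosh((t-j)\kappa))_{0\le j<2t}$ to a multiple of $e_0$, and this vector is proportional to column $0$ of $G$. It follows that $G_{0t}/G_{00}=1/\cosh t\kappa=2q^t/(1+q^{2t})$. □

## E. Proofs for Section 4

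Consider a pair of games as in Definition 3.1, and now write $x_i=\|\Delta_i\|$. For $i\notin\mathcal S$, both PSEs satisfy the same $i$-th equation of (2). Subtract the two equations and take the inner product with $\Delta_i$. Lemma A.1 gives
$$(\mu+\rho)x_i\le\rho(Ax)_i+\Big(\sum_jB_{ij}x_j^2\Big)^{1/2}\qquad(i\notin\mathcal S).\tag{13}$$

**Lemma E.1.** *Let $M\ge0$ be symmetric with row sums at most one, and let $\kappa>0$. Suppose that a vector $X\ge0$ satisfies $(\cosh\kappa)X_i\le(MX)_i$ for all $i\notin\mathcal S$. Then the restriction of $X$ to the indices at distance at least $t$ from $\mathcal S$ in the graph of $M$ has norm at most $2e^{-\kappa t}\|X\|$.*

*Proof.* Delete the indices with $X_i=0$, and then increase the diagonal until $M$ is stochastic. The hypothesis is preserved and no distance decreases.

Put $\alpha_i=(MX)_i/X_i$ for $i\notin\mathcal S$, and $\alpha_i=\cosh\kappa$ for $i\in\mathcal S$. Then $b_i:=\alpha_iX_i-(MX)_i$ vanishes outside $\mathcal S$.

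Consider the game with $A=M$, $P=I$, $\rho=1$, losses $\frac{\alpha_i-1}2(\theta_i-Z)^2$ and constant data $Z_i=b_i/(\alpha_i-1)$. Its PSE is $X$, and with $b=0$ its PSE is zero. Its parameters are $\mu=\cosh\kappa-1$ and $\beta=0$, so $q=e^{-\kappa}$. Theorem 3.5 and Lemma 3.3 give the claim. □

### E.1. Proof of Theorem 4.1

**Decay.** For $P=I$, inequality (13) gives $(\mu+\rho-\beta)x_i\le\rho(Ax)_i$ outside $\mathcal S$. Lemma E.1 yields $\mathrm{Tail}_t\le2q_0^t$.

For the lower bound, take the linear game on the cycle with $P=I$, $Q=\beta I$, $\varepsilon_i=\beta/\mu$ and $\theta^\star=\varphi_{q_0}$. The vector $b$ in (3) is supported on $\{0,m-1\}$. Hence $\mathrm{Tail}_t\ge\tau_m(q_0)\to q_0^t$.

**Learning.** The upper bound is Theorem 3.5. For the lower bound we hide random directions behind a threshold, a device used for randomized oracle lower bounds by Woodworth & Srebro (2016), among others.

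*The game.* Keep the agent cycle $\mathbb Z_m$ with $m>2t$, and take $P=I$, $p>m$ and $\theta^0=0$. Let $(v_k)_{k\in\mathbb Z_m}$ be a uniformly random orthonormal family in $\mathbb R^p$. For $\eta\ge0$ define
$$T_\eta(y)=\sum_k\operatorname{sign}\langle v_k,y\rangle\,\big(|\langle v_k,y\rangle|-\eta\|y\|\big)_+\,v_{k+1}.$$
Fix $\eta>0$ and put $\delta=\eta\sqrt m$. Soft thresholding is 1-Lipschitz in both its argument and its threshold. Therefore $T_\eta$ is $(1+\delta)$-Lipschitz, and $\|T_\eta(y)-T_0(y)\|\le\delta\|y\|$.

Set
$$\theta_i^\star=\sum_k\varphi_q(i+k)v_k,\qquad b_i=(\mu+\rho)\theta_i^\star-\rho(A\theta^\star)_i-\beta T_0(\theta_i^\star).$$
By (12), $b_i$ is a fixed linear combination of $v_{-i}$ and $v_{-i-1}$. Let $\ell_i=\frac\mu2\|\theta_i-Z\|^2$, and let $\mathcal D_i(\theta)$ be the point mass at
$$\frac1\mu\Big(b_i+\frac\beta{1+\delta}T_\eta(\theta_i)\Big).$$
This game lies in $\mathcal C_{\rm loc}$. Moreover $\|\Phi(\theta^\star)\|\le2\beta\delta\|\theta^\star\|$, so Lemma A.1(iii) gives
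$$\|\theta^{\rm pse}-\theta^\star\|\le(2\beta\delta/\tilde\mu)\,\|\theta^\star\|.\tag{14}$$

*What the agents can know.* Define
$$\mathcal K(i,s)=\{k:\ i+k\in\{-s,\dots,s-1\}\bmod m\},\qquad\mathcal K(i,0)=\emptyset .$$
Consider a truncated run of the algorithm. In round $s+1$ of this run, the sum defining $T_\eta$ at agent $i$ is restricted to $k\in\mathcal K(i,s)$.

The set $\mathcal K(i,s+1)$ contains $\{-i,-i-1\}$, the set $\mathcal K(i,s)$, its shift by $+1$, and $\mathcal K(i\pm1,s)$. By induction, agent $i$'s history after round $s$ of the truncated run is a function of the seed and of $(v_k)_{k\in\mathcal K(i,s)}$.

Let $y$ be that agent's next deployment if $s<t$, or its output if $s=t$. Condition on the seed and on $(v_k)_{k\in\mathcal K(i,s)}$. Each remaining $v_k$ is then uniform on the unit sphere of a subspace of dimension at least $p-m$. Markov's inequality gives
$$\Pr\big(|\langle v_k,y\rangle|>\eta\|y\|\big)\le\frac1{\eta^2(p-m)}\qquad(k\notin\mathcal K(i,s)).$$
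There are at most $m^2(t+1)$ triples $(i,k,s)$. So, with probability tending to one as $p\to\infty$, none of these events occurs. In that case every omitted term of $T_\eta$ is zero, and by induction the true run equals the truncated run.

*The error.* Let $\Pi$ be the orthogonal projection that keeps, in block $i$, the directions $v_k$ with $k\notin\mathcal K(i,t)$. Then $\|\Pi\theta^\star\|=\tau_m(q)\|\theta^\star\|$. When none of the above events occurs, $\|\Pi\theta^t\|\le\delta\|\theta^t\|$, and so
$$\|\theta^t-\theta^\star\|\ge\|\Pi\theta^\star\|-\delta\|\theta^t\|\ge(\tau_m(q)-\delta)\|\theta^\star\|-\delta\|\theta^t-\theta^\star\|.\tag{15}$$
The norm $\|\theta^\star\|$ depends on neither $p$, $\eta$ nor the family $(v_k)$. Average the guarantee of Definition 3.2 over this family, and apply (14) and (15). Letting $p\to\infty$ and then $\eta\to0$ gives $\lambda\ge\tau_m(q)$. Finally let $m\to\infty$. □

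### E.2. Proof of Proposition 4.2

**(i)** Take agents $(i,v)$, where $i\in\mathbb Z_m$ and $v$ is a vertex of the complete $D$-ary tree of depth $K\ge t$. Write $|v|$ for the depth of $v$. The matrix $A$ joins $(i,v)$ to $(i\pm1,v)$ with weight $\frac12$. The symmetric 0/1 matrix $P$ joins $(i,v)$ to itself and to $(i,v')$ for each tree neighbor $v'$ of $v$. Its column sums are at most $D+2$.

Use the linear game with
$$(Q\theta)_{(i,v)}=\frac\beta{\sqrt{D+2}}\,\theta_{(i,\mathrm{parent}(v))},$$
and zero rows at the roots. Assumption 2.2 holds with the common sensitivity $\beta/(\mu\sqrt{D+2})$, so the game lies in $\mathcal C_{\rm und}$.

Let $r\in(0,1)$ solve (4) with $\beta$ replaced by $\beta_D=\beta\sqrt{D/(D+2)}$. Put $\theta^\star_{(i,v)}=D^{-|v|/2}\varphi_r(i+|v|)$. Away from the roots,
$$(Q\theta^\star)_{(i,v)}=D^{-|v|/2}\beta_D\,\varphi_r(i+|v|-1).$$
By (12) with $(r,\beta_D)$ in place of $(q,\beta)$, the vector $b$ vanishes unless $|v|=0$ or $i+|v|\equiv0,-1\pmod m$. Let $\mathcal S$ be the set of these agents.

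Each edge changes $|v|$ by at most one, and changes $i+|v|$ by at most one modulo $m$. So every agent with $|v|\ge t$ and $(i+|v|)\bmod m\in[t,m-1-t]$ is at distance at least $t$ from $\mathcal S$. All depths contribute equally to $\|\theta^\star\|^2$, which gives
$$\mathrm{Tail}_t^2\ge\frac{K+1-t}{K+1}\,\tau_m(r)^2 .$$
Let $K,m\to\infty$, and then let $D\to\infty$, so that $r\to q$.

**(ii)** Put $X_i=x_i^2$ and $M=(\rho A+B/\beta)/(\rho+\beta)$, with $M=A$ if $\beta=0$. The matrix $M$ is symmetric and has row sums at most one. Dividing (13) by $\rho+\beta$, squaring and applying Jensen's inequality gives $(\cosh^2\kappa_1)X_i\le(MX)_i$ outside $\mathcal S$.

A comparison of Taylor coefficients shows that $\cosh^2\kappa_1\ge\cosh(\sqrt2\kappa_1)$. Lemma E.1 and $\|X\|\le\|\Delta\|^2$ now give
$$x_i^2\le2e^{-\sqrt2\kappa_1\mathrm{dist}(\mathcal S,i)}\|\Delta\|^2 .$$

For the last claim, take the linear game on the cycle with $P=A$, $Q=\beta A$ and $\varepsilon_i=\beta/\mu$. Set $\theta^\star=\varphi_r$ with $r=e^{-\kappa_1}$. Again $b$ is supported on $\{0,m-1\}$. For $m>2t$, agent $t$ is at distance $t$ from this set, and $|\theta_t^\star|\ge\sqrt{1-r^2}\,e^{-\kappa_1t}\|\theta^\star\|$. □

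### E.3. Proof of Proposition 4.3

Write $P=I+N$, so that $W=(100A+4N+4I)/105$. Call the selected leaf of each star its *exit*, choosing any leaf in the last star.

**(i)** Define a positive vector $v$ on star $k$ by $1.009\cdot5^k$ at the center, $1.21\cdot5^k$ at the exit, and $5^k$ at the other leaves. After division by $5^k$, the entries of $(100A+4N)v$ are at most

- $100.9$ at an ordinary leaf;
- $100.9+20\cdot1.009=121.08\le100.9\cdot1.21$ at the exit;
- $4(24+1.21)+4\cdot1.21/5=101.808\le100.9\cdot1.009$ at the center.

Hence $Wv\le(104.9/105)v$. Since $W\ge0$ and $v>0$, the spectral radius is at most $1049/1050$.

**(ii)** Let $j$ be the center of star $0$. By linearity we may raise its mean by one. The Neumann series gives $\Delta\ge0$ and $\Delta_j>0$, and
$$101\Delta=100A\Delta+4N\Delta+5e_j .$$
Let $\zeta_k$ be the entry of $\Delta$ at the center of star $k$. Every leaf of that star has entry at least $100\zeta_k/101$. For $k\ge1$, the equation at the center therefore gives
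$$101\zeta_k\ge\frac{10000}{101}\zeta_k+\frac{400}{101}\zeta_{k-1}.$$
Thus $201\zeta_k\ge400\zeta_{k-1}$, and the claim follows by induction. □
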